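# Causal Bounds in Generalised Linear Instrumental Models with a Binary Response

Claude

*Autonomous unpublished manuscript*

## Abstract

An instrument $A$ identifies the coefficient $\beta$ in the model $g\{\mathbb E(C\mid B,U)\}=\beta B+U$ when the link $g$ is the identity or the logarithm. What it reveals about $\beta$ under the logit, probit and similar links is studied here. The instrument and response are binary, the treatment $B$ has any distribution on a bounded interval, and the effect of $A$ on $B$ is assumed only to be monotone. A lower bound $\beta_*$ on a positive coefficient is derived from a family of moment inequalities. It does not deteriorate as the instrument is diluted. For data generated with a bounded confounder, the compatible coefficients are shown to form a half-line whose end point converges to $\beta_*$ under dilution. For a discrete treatment, a checkable condition makes the bound exactly sharp at a fixed strength. When the treatment has a density bounded away from zero, the corresponding limit is also found for pairwise $(A,B)$ and $(A,C)$ data. Without monotonicity, every non-zero coefficient becomes compatible with the diluted data.

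## 1 Introduction

Ramsahai (2008, §3.2) bounds the coefficient in a generalised linear instrumental model by applying Jensen's inequality to a convex or concave link. The logit link is neither. The bounds given there for it require an extra conditional independence and involve $g(C)$, which is infinite for a binary response. Chapter 7 of that thesis asks whether some special property of the logit can be used instead.

A more exacting question is posed here. The classical instrumental estimand is a ratio of contrasts, so it retains its value however few units respond to the instrument. *Which values of $\beta$ can still be excluded when the instrument is arbitrarily weak?* The answer rests on the slope of the inverse link, written as a function of the mean. For the logit this is $p(1-p)$, which is concave throughout.

For the log link, $\beta$ is identified by the moment equation of Mullahy (1997). Methods for the logit link are reviewed by Didelez, Meng and Sheehan (2010) and Vansteelandt et al. (2011). The ratio estimator of Mendelian randomisation is an approximation, logistic structural mean models concern a different parameter, and control functions (Blundell and Powell, 2004) require a model for the treatment. Chesher (2010) and Gu and Russell (2023) obtain bounds in models for discrete responses which leave the error distribution unspecified.

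When $B$ is binary, monotonicity identifies the risks among compliers (Imbens and Angrist, 1994; Abadie, 2003). Averaging attenuates an odds ratio (Gail, Wieand and Piantadosi, 1984), so the complier log odds ratio is a lower bound for a positive $\beta$. That case is not claimed as new. The absence of an upper bound is also to be expected from the bridge distribution of Wang and Louis (2003). No sharp bound appears to be available for a treatment with more levels, where a unit may cross many levels and the risks of those crossing any one are not identified.

### 1.1 Overview

The model is specified in §2. Under its assumptions, the contributions are

- A lower bound $\beta_*$, valid at every strength of the instrument. For the logit link and regular data it is found from a Riccati equation (§3).
- A proof that $\beta_*$ is sharp in the weak instrument limit, when the data are generated with a bounded confounder (§4).
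- For discrete treatments and regular data, a recursion for $\beta_*$, a condition for exact sharpness and the asymptotic distribution of the estimated bound (§5).
- An analysis of the effect of limited heterogeneity, of having only pairwise marginals and of dropping monotonicity (§6).

Limitations are discussed in §7.

## 2 Generalised linear instrumental model

Let $A\in\{1,2\}$, $B\in[0,L]$ and $C\in\{0,1\}$ be observed and let $U$ be an unobserved real variable. The model is

$$A\perp\!\!\!\perp U,\qquad C\perp\!\!\!\perp A\mid(B,U),\qquad g\{\mathbb P(C=1\mid B,U)\}=\beta B+U, \tag{2.1}$$

together with the monotonicity assumption

$$j(x,U):=\mathbb P(B\le x\mid A=1,U)-\mathbb P(B\le x\mid A=2,U)\ge0\quad\text{for all }x. \tag{2.2}$$

Eq.(2.2) extends the assumption in §4.4.3 of Ramsahai (2008) to ordered treatments. The intercept is absorbed in $U$, whose mean is not restricted. If $U$ is a sufficient confounder then $\beta$ is the effect, on the link scale and at fixed $U$, of raising $B$ by one unit.

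The inverse link $h=g^{-1}$ is assumed to map $\mathbb R$ onto $(0,1)$ and to have three continuous derivatives, with $h'$ positive and log-concave. Define

$$v(p)=h'\{g(p)\},\qquad v(0)=v(1)=0.$$

Since $v'=(h''/h')\circ g$ is non-increasing and $h'$ vanishes at $\pm\infty$, the function $v$ is concave and continuous on $[0,1]$. The logit, probit and complementary log-log links all qualify.

Let $P_a$ be the distribution of $(B,C)$ given $A=a$, with expectation $\mathbb E_a$ and $B$-marginal $F_a$. A value of $\beta$ is *compatible* with $(P_1,P_2)$ if some model satisfying Eqs.(2.1) and (2.2) with that coefficient produces these distributions. The contrast $P_2-P_1$ is described by the right-continuous functions

$$J(x)=P_1(B\le x)-P_2(B\le x),\qquad M(x)=P_2(B\le x,C=1)-P_1(B\le x,C=1).$$

The function $J=\mathbb E\{j(\cdot,U)\}$ is the weight of Angrist and Imbens (1995), the proportion of units which the instrument carries across $x$. Let

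$$\mu=\int_0^L J\,dx=\mathbb E_2(B)-\mathbb E_1(B),\qquad \Delta=M(L)=\mathbb E_2(C)-\mathbb E_1(C).$$

It is assumed throughout that $J\ge0$ and $\mu>0$. Then $\Delta$ has the sign of $\beta$, by Eq.(3.3) below. Replacing $C$ by $1-C$ and $h(x)$ by $1-h(-x)$ reverses both signs, so only $\Delta>0$ is considered. Integrals are over $[0,L]$ and include any atoms at its ends.

## 3 Causal bounds and constraints

### 3.1 Instrumental inequalities

For $\beta\ge0$ and a Lipschitz function $w$ with positive part $w^+$, let

$$H(x)=\max_{0\le p\le1}\{w'(x)p+\beta w^+(x)v(p)\},\qquad f(b,c)=w(b)c-\int_0^bH\,dx. \tag{3.1}$$

Consider the constraint

$$\int w\,dM\le\int JH\,dx,\qquad\text{equivalently}\qquad \mathbb E_2\{f(B,C)\}\le\mathbb E_1\{f(B,C)\}. \tag{3.2}$$

The integral $\int JH\,dx$ is continuous and non-decreasing in $\beta$. Define $\beta_*$ as the least $\beta\ge 0$ for which Eq.(3.2) holds for every Lipschitz $w$, with $\beta_*=\infty$ if there is none.

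**Theorem 3.1. (lower bound)** *If Eqs.(2.1) and (2.2) hold and $\Delta>0$ then*
$$\beta\ \ge\ \beta_*\ \ge\ \frac{\Delta}{\mu\max v}.$$

The proof uses a definition and two lemmas, which are also needed for sharpness.

**Definition 3.2. (path)** *A path is an absolutely continuous function $S$ on $[0,L]$, with $S(0)=0$, such that $R=S-M$ satisfies $0\le R\le J$ and*
$$S'=\rho\,J\,v(\eta)\quad\text{almost everywhere},\qquad \eta=R/J,$$
*for some bounded $\rho\ge0$, called its rate. The path is interior if $\epsilon\le\eta\le1-\epsilon$ for some $\epsilon>0$.*

Where $J=0$, put $\eta=\frac12$ and $\rho=0$. Conditions on a rate are understood to hold almost everywhere on $\{J>0\}$. Since $J(L)=0$, every path has $S(L)=\Delta$. Intuitively, $\eta(x)$ is the mean risk of the units crossing $x$, and $S(x)$ is the part of $\Delta$ produced at levels below $x$.

**Lemma 3.3. (path generated by a model)** *A model with $\beta>0$ generates a path with rate in $(0,\beta]$. This path is interior if $U$ is bounded.*

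**Proof of lemma 3.3.** Write $p(x)=h(\beta x+U)$, so that $p'=\beta v(p)$. By Eq.(2.1) and integration by parts at fixed $U$,

$$M(x)=-\mathbb E\int_{[0,x]}p(b)\,j(db,U)=-\mathbb E\{j(x,U)p(x)\}+\beta\int_0^x\mathbb E[j(y,U)v\{p(y)\}]\,dy. \tag{3.3}$$

Take $S$ to be the last term. Then $R=\mathbb E(jp)\in[0,J]$. Let $\mathbb E^x$ be expectation over $U$ with the weight $j(x,U)/J(x)$, which is non-negative by Eq.(2.2). Then

$$\eta(x)=\mathbb E^x\{p(x)\},\qquad \rho(x)=\beta\,\frac{\mathbb E^x[v\{p(x)\}]}{v\{\eta(x)\}}, \tag{3.4}$$

and $0<\rho\le\beta$ by Jensen's inequality. If $U$ is bounded then $p$ is bounded away from 0 and 1. □

**Lemma 3.4. (duality)** *For $\beta\ge0$, a path with rate at most $\beta$ exists if and only if $\beta\ge\beta_*$.*

**Proof of lemma 3.4.** For any path, $R$ vanishes to the left of 0 and at $L$. Therefore

$$\int w\,dM=\int(wS'+w'R)\,dx=\int J\{w'\eta+\rho\,w\,v(\eta)\}\,dx. \tag{3.5}$$

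This is at most $\int JH\,dx$ when $0\le\rho\le\beta$.

Conversely, let $\mathcal K$ be the set of $(R,s)\in L^2\times L^2$ with $0\le R\le J$ and $0\le s\le\beta Jv(R/J)$. It is closed, bounded and convex, hence weakly compact. Its image in $L^2\times\mathbb R$ under

$$(R,s)\mapsto\Big(\int_0^{\,\cdot}s-R,\ \int_0^Ls\Big)$$

is therefore convex and closed. If the image contains $(M,\Delta)$ then $S=\int_0^{\cdot}s$ is a path with rate at most $\beta$. Here the inequalities $0\le S-M\le J$ extend to all $x$ by right-continuity and $S(L)=\Delta$.

Otherwise some $(\phi,c)\in L^2\times\mathbb R$ defines a linear functional whose value at $(M,\Delta)$ exceeds its maximum over the image. Since the image is bounded, $\phi$ can be taken to be bounded. Put $w(x)=c+\int_x^L\phi$. The functional equals $\int w\,dM$ at $(M,\Delta)$ and $\int(ws+w'R)\,dx$ at the image of $(R,s)$. Maximising pointwise shows that its maximum is $\int JH\,dx$. Thus Eq.(3.2) fails and $\beta<\beta_*$. □

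**Proof of theorem 3.1.** Lemmas 3.3 and 3.4 give the first inequality. The second is Eq.(3.2) with $w=1$. □

Any one interior path brackets $\beta_*$, in the way that a positive test function brackets a principal eigenvalue (Barta, 1937).

**Theorem 3.5. (comparison)** *If an interior path has rate between $r_0$ and $r_1$ then $r_0\le\beta_*\le r_1$.*

**Proof of theorem 3.5.** The upper bound follows from Lemma 3.4. For $0\le\beta<r_0$, take

$$w(x)=\exp\Big\{-\beta\int_0^xv'(\eta)\,dy\Big\}. \tag{3.6}$$

The concave function maximised in Eq.(3.1) is then stationary at $p=\eta$, so $H=w'\eta+\beta wv(\eta)$. From Eq.(3.5),

$$\int w\,dM-\int JH\,dx=\int(\rho-\beta)Jwv(\eta)\,dx>0.$$

Hence $\beta<\beta_*$. □

The data are called *regular* if there is an interior path with constant rate. By Theorem 3.5 that rate is $\beta_*$. The bound is then the unique $\beta$ for which

$$S'=\beta J\,v\Big(\frac{S-M}{J}\Big),\qquad S(0)=0,\qquad S(L)=\Delta \tag{3.7}$$

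is solved by an interior path.

### 3.2 Logit link function

For the logit link, Eq.(3.7) is the Riccati equation $S'=\beta(S-M)(J+M-S)/J$. Putting $w=y^2$ in Eq.(3.1) and maximising over all real $p$ shows that, for $\beta\ge\beta_*$,

$$\mathbb E_2\{Cy(B)^2\}-\mathbb E_1\{Cy(B)^2\}\le\frac1\beta\int J\Big(y'+\frac\beta2y\Big)^2dx\quad\text{for every Lipschitz }y. \tag{3.8}$$

For regular data, $\beta_*$ is the least positive $\beta$ with this property, since the unrestricted maximiser for the function in Eq.(3.6) is $\eta$.

The choice $y=1$ gives $\beta\ge4\Delta/\mu$. The choice $y=e^{-\beta x/2}$ gives $\mathbb E_2(Ce^{-\beta B})\le\mathbb E_1(Ce^{-\beta B})$, a one-sided form of Mullahy's equation. The linear and log-linear instrumental estimands thus correspond to two members of the family in Eq.(3.8).

## 4 Sharpness for weak instruments

Let $\bar P=\frac12(P_1+P_2)$ and, for $0<t\le1$, define the *diluted* data

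$$P_a^t=(1-t)\bar P+tP_a,\qquad a=1,2.$$

These arise when a proportion $1-t$ of the population does not respond to the instrument. Dilution multiplies $J$, $M$ and every path by $t$, and leaves $\eta$, $\rho$ and $\beta_*$ unchanged.

**Theorem 4.1. (sharpness)** *Let $(P_1,P_2)$ be generated by Eqs.(2.1) and (2.2) with a positive coefficient and bounded $U$. For each $t$, the values compatible with $(P_1^t,P_2^t)$ form an interval which is unbounded above. Its left end point $\beta(t)$ satisfies*
$$\beta(t)\ge\beta_*,\qquad \lim_{t\to0}\beta(t)=\beta_*.$$
*If the data are regular then $\beta(t)=\beta_*+O(t^2)$.*

Hence no valid lower bound which is unchanged by dilution can exceed $\beta_*$ for such data. No smoothness of $F_1$ or $F_2$ is needed.

The difficulty is that a path only describes an average over the units crossing each level, whereas in a model each unit keeps one value of $U$ at all levels. Three lemmas convert the former description into the latter.

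A *move* is a point $(b_1,b_2,p_1,p_2)\in[0,L]^2\times(0,1)^2$. It is *admissible* for $\beta\ne0$ if

$$g(p_2)-g(p_1)=\kappa\beta(b_2-b_1)\quad\text{for some }\kappa\in(0,1].$$

For a finite measure $\pi$ on moves, let $\pi_a$ be the measure on $[0,L]\times\{0,1\}$ obtained by sending a fraction $p_a$ of the mass of each move to $(b_a,1)$ and the rest to $(b_a,0)$.

**Lemma 4.2. (model generated by moves)** *Let $\pi$ be carried by moves admissible for $\beta$, with $\pi_2-\pi_1=P_2-P_1$. Suppose that $P_1-\pi_1$ is a non-negative measure, possibly zero, under which the conditional probability of $C=1$ given $B$ lies in $(0,1)$. Then $(P_1,P_2)$ is produced by Eq.(2.1) with coefficient $\beta$. If all moves have $b_1\le b_2$ then Eq.(2.2) also holds.*

The condition on $P_1-\pi_1$ is met when $\epsilon\le P_1(C=1\mid B)\le1-\epsilon$ and the $B$-marginal of $\pi_1$ is at most $\frac\epsilon2F_1$.

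**Proof of lemma 4.2.** Represent $P_1-\pi_1$ by moves of the form $(b,b,p,p)$ and add them to $\pi$. Then $\pi$ is a probability measure with $\pi_a=P_a$. Draw a move from it and put $d=\beta(b_2-b_1)$. If $d=0$, let $q=p_1$.

If $d\neq0$, the function $e(q)=h\{g(q)+d\}-q$ is continuous and tends to zero at 0 and 1. Admissibility gives $e(p_1)/(p_2-p_1)\ge1$. Hence there are nearest points $q^-\le p_1\le q^+$ in $(0,1)$ at which $e=p_2-p_1$. Draw $q$ from $\{q^-,q^+\}$ with conditional mean $p_1$.

In both cases $U=g(q)-\beta b_1$ is real, and $h(\beta b_a+U)$ has conditional mean $p_a$ given the move. Draw $A$ independently, set $B=b_A$ and let $C=1$ with probability $h(\beta B+U)$. This model has the stated properties. □

Define the *strength* of the instrument as the least $\tau$ such that $|P_2(E)-P_1(E)|\le\tau P_1(E)$ for all events $E$.

**Lemma 4.3. (moves generated by a path)** *Suppose that a path has rate in $(0,r]$ and that both $\eta$ and $P_1(C=1\mid B)$ lie in $[\epsilon,1-\epsilon]$. There are positive constants $\tau_0$ and $K$, depending only on $(g,L,r,\epsilon)$, such that every $\beta\ge r(1+K\tau^2)$ is compatible when $\tau\le\tau_0$.*

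**Proof of lemma 4.3.** The constants $K_i$ below depend only on $(g,L,r,\epsilon)$.

*Linearisation.* Put $\lambda=\rho v'(\eta)$ and $\alpha=\rho\{v(\eta)-\eta v'(\eta)\}$. These are bounded and $S'=\lambda R+\alpha J$. Define $m$, $\Lambda$ and $Q$ by

$$m'=\lambda m+\alpha,\quad m(0)=0,\qquad \Lambda'=\lambda\Lambda,\quad\Lambda(0)=1,\qquad Q=\frac{R-mJ}{\Lambda}.$$

The functions $m$, $\Lambda$ and $1/\Lambda$ are bounded, so $|Q|\le K_1J$. When the product rule is applied, with $dR=(\lambda R+\alpha J)\,dx-dM$, the terms in $dx$ cancel and

$$\Lambda\,dQ=-dM-m\,dJ. \tag{4.1}$$

Both $|dJ|$ and $|dM|$ are at most $\tau F_1$ as measures. Therefore $|dJ|+|dQ|\le K_2\tau F_1$.

*Classes.* For $0<\delta\le1$ and integers $k$, let

$$G_k=\big(J-|Q/\delta-kJ|\big)^+,\qquad q_k=m+k\delta\Lambda.$$

Where $k\delta\le Q/J\le(k+1)\delta$, the only terms which can be non-zero are $G_k=(k+1)J-Q/\delta$ and $G_{k+1}=Q/\delta-kJ$. Thus only indices with $|k|\le K_1/\delta+1$ occur, and

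$$\sum_kG_k=J,\qquad\sum_kk\delta\,G_k=Q. \tag{4.2}$$

The same expressions show that $(J,Q)\mapsto(G_k)_k$ is a Lipschitz map from the cone $|Q|\le K_1J$ into $\ell^1$, with constant $K_3/\delta$. Hence

$$\sum_k|dG_k|\le K_4\frac\tau\delta F_1.$$

Choose $\delta=2K_4\tau/\epsilon$, so that the right side equals $\frac\epsilon2F_1$. This $\delta$ is as small as required when $\tau_0$ is small.

*Moves.* Each $G_k$ is non-negative, right-continuous, of bounded variation and zero outside $[0,L)$. Write $G_k=D^+-D^-$, where $D^\pm$ are the distribution functions of the positive and negative parts of $dG_k$. These have the same total mass. For $0<z<D^+(L)$ put

$$b_1(z)=\inf\{x:D^+(x)\ge z\},\qquad b_2(z)=\inf\{x:D^-(x)\ge z\}.$$

Since $D^+\ge D^-$, it follows that $b_1\le b_2$. The inequality is strict for almost all $z$ because the two parts are mutually singular. For $b_1\le x<b_2$, it is true that $D^-(x)<z\le D^+(x)$, so $G_k(x)>0$.

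Let $\pi$ be the image of Lebesgue measure under $z\mapsto(b_1,b_2,q_k(b_1),q_k(b_2))$, summed over $k$. By Eqs.(4.1) and (4.2), the $B$-marginal of $\pi_2-\pi_1$ and its part on $\{C=1\}$ are respectively

$$-\sum_kdG_k=-dJ,\qquad-\sum_kq_k\,dG_k=-m\,dJ-\Lambda\,dQ=dM.$$

Thus $\pi_2-\pi_1=P_2-P_1$. The $B$-marginal of $\pi_1$ is $\sum_k(dG_k)^+\le\frac\epsilon2F_1$.

*Admissibility.* Where $G_k>0$, it is true that $J>0$ and

$$|q_k-\eta|=\Lambda\,|k\delta-Q/J|\le K_5\delta.$$

For small $\tau_0$, a move of class $k$ therefore has $q_k\in[\frac\epsilon2,1-\frac\epsilon2]$ throughout $[b_1,b_2]$. Also

$$q_k'=\lambda q_k+\alpha=\rho\{v(\eta)+v'(\eta)(q_k-\eta)\}.$$

On $[b_1,b_2)$, the term in braces is at least $v(q_k)$ by concavity and at most $v(q_k)(1+K_6\delta^2)$ by Taylor's theorem. Since $g'=1/v$, integration gives

$$0<g\{q_k(b_2)\}-g\{q_k(b_1)\}\le r(1+K_6\delta^2)(b_2-b_1).$$

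The moves are admissible for every $\beta\ge r(1+K_6\delta^2)$, and Lemma 4.2 applies. □

The path which attains $\beta_*$ may have risks equal to 0 or 1. The last lemma removes this obstacle.

**Lemma 4.4. (interior approximation)** *If there is an interior path with positive rate then, for every $r>\beta_*$, there is an interior path with rate in $(0,r]$.*

**Proof of lemma 4.4.** Let $S_1$ be the given path, with $\eta_1\in[\epsilon,1-\epsilon]$ and rate at most $r_1$. By Lemma 3.4 there is a path $S_0$ with rate at most $\beta_*$. Let $E$ be the set where $J>0$ and $\eta_0\notin[\frac\epsilon2,1-\frac\epsilon2]$. Put $\theta=\min(1,r/r_1)$ and

$$\omega(x)=\omega_0\exp\Big\{-(1-\theta)\int_{E\cap[0,x]}\frac{S_1'}{S_1-S_0}\,dy\Big\},\qquad S=(1-\omega)S_0+\omega S_1.$$

The integrand is bounded because $|S_1-S_0|=J|\eta_1-\eta_0|\ge\frac\epsilon2J$ on $E$. Thus $\omega$ lies between two fixed positive multiples of $\omega_0$. For small $\omega_0>0$, the risk $\eta=(1-\omega)\eta_0+\omega\eta_1$ is bounded away from 0 and 1. By concavity,

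$$v(\eta)\ge(1-\omega)v(\eta_0)+\omega v(\eta_1). \tag{4.3}$$

On $E$, $S'=(1-\omega)S_0'+\omega\theta S_1'$, which is at most $rJv(\eta)$ by Eq.(4.3). On the rest of $\{J>0\}$, $v(\eta_0)$ is bounded away from zero and

$$S'=(1-\omega)S_0'+\omega S_1'\le J\{(1-\omega)\beta_*v(\eta_0)+\omega r_1\max v\}.$$

For small $\omega_0$ this is at most $r(1-\omega)Jv(\eta_0)\le rJv(\eta)$. In both cases $S'>0$, and $S'=0$ almost everywhere on $\{J=0\}$. □

**Proof of theorem 4.1.** In any model satisfying Eq.(2.2), coupling the two conditional distributions of $B$ by their quantiles, given $U$, produces $B_1\le B_2$. The moves

$$\big(B_1,\ B_2,\ h(\beta B_1+U),\ h(\beta B_2+U)\big) \tag{4.4}$$

reproduce the data. If $\beta>0$ they are admissible for all larger coefficients. By Lemma 4.2 the compatible set therefore contains everything above any of its members. It is not empty, as is seen by giving total mass $t$ to the moves of the generating model. Theorem 3.1 gives $\beta(t)\ge\beta_*$.

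Since $U$ is bounded, $P_1^t(C=1\mid B)$ is bounded away from 0 and 1 uniformly in $t$. The diluted instrument has strength at most $2t/(1-t)$. For any $r>\beta_*$, Lemmas 3.3 and 4.4 give an interior path with rate in $(0,r]$. Lemma 4.3, applied to $t$ times this path, gives $\beta(t)\le r+O(t^2)$. Letting $t\to0$ and then $r\downarrow\beta_*$ proves convergence. For regular data the path of constant rate is used, with $r=\beta_*$. □

## 5 Discrete treatments

### 5.1 Computation and exact sharpness

Let $B$ take the values $0=x_0<\dots<x_l=L$. Write $J_k=J(x_k)$ and $M_k=M(x_k)$, and suppose that $J_k>0$ for $k<l$. Eq.(3.7) becomes the recursion

$$S_0=0,\qquad\eta_k=\frac{S_k-M_k}{J_k},\qquad S_{k+1}=M_k+J_k\,h\{g(\eta_k)+\beta(x_{k+1}-x_k)\}. \tag{5.1}$$

The final value $S_l$ increases with $\beta$ wherever it is defined.

**Theorem 5.1. (sharpness at a fixed strength)** *Suppose that for some $\beta>0$, Eq.(5.1) gives $\eta_k\in(0,1)$ for all $k<l$ and $S_l=\Delta$. Then $\beta=\beta_*$. Suppose also that $P_1(x_l,0)$ and $P_1(x_l,1)$ are positive and*
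$$J_k\eta_k<P_1(x_k,1),\qquad J_k(1-\eta_k)<P_1(x_k,0)\qquad(k<l). \tag{5.2}$$
*Then the compatible set is exactly $[\beta_*,\infty)$.*

**Proof of theorem 5.1.** On $[x_k,x_{k+1}]$ put $S(x)=M_k+J_kh\{g(\eta_k)+\beta(x-x_k)\}$. This is an interior path of constant rate $\beta$, so Theorem 3.5 applies.

Give mass $J_k$ to the move from $x_k$ to $x_{k+1}$ with risks $\eta_k$ and $(S_{k+1}-M_k)/J_k$. With $J_{-1}=M_{-1}=0$, the net change at $x_k$ is $J_{k-1}-J_k$ in mass and

$$(S_k-M_{k-1})-(S_k-M_k)=M_k-M_{k-1}$$

in cases. Thus $\pi_2-\pi_1=P_2-P_1$. By Eq.(5.2), Lemma 4.2 applies for every coefficient of at least $\beta_*$. Smaller coefficients are excluded by Theorem 3.1. □

For $l=1$, $L=1$ and the logit link, $\beta_*$ is the complier log odds ratio.

### 5.2 Sampling variability

Let $\hat\beta_*$ be computed from the relative frequencies in independent samples of sizes $n_1$ and $n_2$, where $n=n_1+n_2$ and $n_a/n\to\nu_a>0$.

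**Theorem 5.2. (asymptotic distribution)** *Under the first hypothesis of Theorem 5.1, let $w$ and $f$ be given by Eqs.(3.6) and (3.1) at $\beta_*$, using the path of constant rate. Then*
$$\sqrt n(\hat\beta_*-\beta_*)\xrightarrow{d}N\left(0,\ \frac{\mathbb V_1(f)/\nu_1+\mathbb V_2(f)/\nu_2}{\{\int Jwv(\eta)\,dx\}^2}\right),$$
*where $\mathbb V_a$ is the variance under $P_a$.*

**Proof of theorem 5.2.** The recursion is continuously differentiable near the true values. Let a dot denote a first order change. Differentiating Eq.(3.7) and using $w'=-\beta_*v'(\eta)w$ gives

$$(w\dot S)'=\dot\beta Jwv(\eta)+w'\dot M+H\dot J.$$

In particular $\partial S_l/\partial\beta>0$, so the implicit function theorem applies. Integrating, with $\dot S(0)=0$ and $\dot S(L)=\dot\Delta$, gives

$$\dot\beta\int Jwv(\eta)\,dx=\int w\,d\dot M-\int H\dot J\,dx.$$

The right side is the change in $\mathbb E_2(f)-\mathbb E_1(f)$ with $f$ held fixed. The delta method completes the proof. □

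### 5.3 Illustration

Table 5.1 describes two hypothetical populations with the same contrast $P_2-P_1$.

| | $B=0$ | $B=1$ | $B=2$ |
|---|---|---|---|
| Population I, $A=1$ | 200/4000 | 200/4000 | 100/2000 |
| Population I, $A=2$ | 150/3800 | 280/4000 | 150/2200 |
| Population II, $A=1$ | 2000/4000 | 2000/4000 | 1000/2000 |
| Population II, $A=2$ | 1950/3800 | 2080/4000 | 1050/2200 |

Table 5.1: Cases/units per 10000 units in each arm.

For the logit link, with $z=e^\beta$, Eq.(5.1) gives $\eta_0=\frac14$ and $\eta_1=z/(z+3)-\frac25$. The condition $S_2=\Delta$ requires $\eta_1=1/(1+3z)$, so $z=3$. Eq.(5.2) holds in both populations, so in both the compatible set is exactly $[\log3,\infty)$, where $\log3=1.10$.

The two special cases of Eq.(3.8) noted in §3.2 give only $0.80$ and $0.73$. The usual ratio estimand is the log odds ratio between $A$ and $C$, divided by $\mu$. It equals $3.92$ in population I. In population II it equals $0.80$, which is not a compatible value.

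## 6 Sensitivity analysis of causal bounds

### 6.1 Limited heterogeneity

An upper bound becomes available when the units crossing any one level are assumed to be similar. The variation of $U$ between levels is irrelevant.

**Theorem 6.1. (upper bound)** *Let the model hold with the logit link, $\beta>0$ and bounded $U$. Suppose that, wherever $J(x)>0$, the distribution of $U$ under $\mathbb E^x$ lies in an interval of length $\sigma$. Then*
$$\beta_*\le\beta\le\beta_*\cosh(\sigma/2).$$

**Proof of theorem 6.1.** Let $U$ and $\tilde U$ be independent under $\mathbb E^x$, with risks $p$ and $\tilde p$ at $x$. For the logit link, $p(1-\tilde p)=\{v(p)v(\tilde p)\}^{1/2}e^{(U-\tilde U)/2}$. By symmetry and the Cauchy-Schwarz inequality,

$$v(\eta)=\mathbb E^x\{p(1-\tilde p)\}\le\cosh(\sigma/2)\,\mathbb E^x\{v(p)\}.$$

The rate in Eq.(3.4) is therefore at least $\beta/\cosh(\sigma/2)$, and Theorem 3.5 applies. □

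For the logit link, the factor $\rho/\beta$ in Eq.(3.4) is one minus an intraclass correlation, as in Neuhaus, Kalbfleisch and Hauck (1991). As an example, let $B=V+tA$ with $t>0$ and with $V$ bounded and independent of $A$. Let $U$ be an unknown Lipschitz function of $V$. Then $\sigma=O(t)$, so $\beta_*=\beta\{1+O(t^2)\}$. In this control function model the bound recovers $\beta$ in the limit, although no model for the treatment is fitted.

### 6.2 Pairwise marginals

Suppose that only $F_a$ and $\gamma_a=\mathbb E_a(C)$ are known, as in §4.3.1 of Ramsahai (2008). A coefficient is now compatible if it is compatible with some $(P_1,P_2)$ having these marginals.

**Theorem 6.2. (pairwise marginals)** *Let $0<\gamma_1<\gamma_2<1$ and let $F_1+F_2$ dominate a positive multiple of Lebesgue measure on $[0,L]$. The infimum of the coefficients compatible with the diluted marginals is $\Delta/(\mu\max v)+O(t^2)$.*

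**Proof of theorem 6.2.** Theorem 3.1 gives the lower bound. Let $p^*$ maximise $v$ and define

$$S(x)=\frac\Delta\mu\int_0^xJ\,dy,\qquad M=S-p^*J.$$

Then $|dM|$ and $|dJ|$ are bounded by a multiple of $F_1+F_2$. Let $B$ and $C$ be independent under $P_1^t$, with the required marginals. Form $P_2^t$ from it by adding $t\,dM$ on $\{C=1\}$ and $-t(dJ+dM)$ on $\{C=0\}$.

For small $t$ this is a distribution with the required marginals, and the strength is $O(t)$. The path $tS$ has risk $p^*$ and rate $\Delta/(\mu\max v)$ wherever $J>0$, so Lemma 4.3 applies. □

For the logit link the limit is $4\Delta/\mu$. The usual ratio estimand converges to $\Delta/\{\mu\bar\gamma(1-\bar\gamma)\}$, where $\bar\gamma=\frac12(\gamma_1+\gamma_2)$. At a prevalence of 1% it can therefore be 25 times the true coefficient, even though the logistic model and monotonicity hold exactly.

### 6.3 Monotonicity assumption

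**Theorem 6.3. (no bound without monotonicity)** *Let the data be as in Theorem 4.1 and let $\beta\ne0$. For all sufficiently small $t$, $(P_1^t,P_2^t)$ is produced by Eq.(2.1) with coefficient $\beta$, if Eq.(2.2) is not imposed.*

**Proof of theorem 6.3.** Take the moves $(b_1,b_2,p_1,p_2)$ of the generating model, from Eq.(4.4), and put $d=b_2-b_1$. The risks are bounded away from 0 and 1, and $0\le p_2-p_1\le Kd$ for some constant $K$. Choose $c>0$ so that $|e|\le2cd$ implies $p_1+e\in(0,1)$ and $|g(p_1+e)-g(p_1)|\le|\beta|d$. Choose $N>K/c$ and put

$$e^-=\operatorname{sign}(\beta)\,cd,\qquad e^+=\frac{p_2-p_1+Ne^-}{N+1}.$$

Both are at most $2cd$ in magnitude, and both have the sign of $\beta$ when $d>0$. Hence the moves

$$(b_1,b_2,p_1,p_1+e^+)\qquad\text{and}\qquad(b_2,b_1,p_1+e^-,p_1)$$

are admissible for $\beta$. Give them $t(N+1)$ and $tN$ times the original mass respectively. Since $(N+1)e^+-Ne^-=p_2-p_1$, the resulting measure has $\pi_2-\pi_1=t(P_2-P_1)$.

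The $B$-marginal of $\pi_1$ is at most $t(N+1)(F_1+F_2)$, while that of $P_1^t$ is at least $\frac12(1-t)(F_1+F_2)$. Lemma 4.2 therefore applies for small $t$. □

Thus some assumption beyond Eq.(2.1) is needed even to determine the sign of $\beta$ from a weak instrument.

## 7 Discussion

**Strength of the instrument.** The bound is valid at any strength, but sharpness has been proved only in the weak limit and under the conditions of Theorem 5.1. A strong instrument may force units with different risks to cross a level together, and the exact end point in that case is not determined here. An ordered instrument with more levels yields a valid bound from each pair of levels. Sharpness was considered only for two.

**Other responses.** Lemma 3.3 uses only the conditional mean of $C$. The inequalities of §3 therefore hold for any response in $[0,1]$, with $M(x)=\mathbb E_2(C1_{B\le x})-\mathbb E_1(C1_{B\le x})$. The spread of such a response carries further information about $U$, which has not been used.

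**Sampling uncertainty.** Theorem 5.2 concerns a discrete treatment and an instrument of fixed strength. For any treatment and any fixed $(\beta,w)$, Eq.(3.2) compares two means of a known bounded function and can be tested directly, with $w$ chosen from a separate sample if desired. The distribution of an estimator of $\beta_*$ for a continuous treatment remains to be found.
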